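# Quasi-Polynomial Approximate Separation for a Superclass of All Clique Partitioning Inequalities with Bounded Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many facets of the clique partitioning polytope have a small right-hand side but involve arbitrarily large node sets, and exact separation is NP-hard already for the simplest such family. We give an algorithm that, for a given point, either finds a violated valid inequality or certifies that no valid inequality with integer coefficients and right-hand side at most $k$ is violated by more than $\varepsilon$. For fixed $k$ and inverse-polynomial $\varepsilon$, it runs in quasi-polynomial time. The guarantee extends to the generalised odd wheel inequalities with at most $k$ hub nodes, and to the generalised 2-chorded odd cycle inequalities with sets of at most $k$ nodes, whatever the length of the cycle.

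**Key Words:** clique partitioning problem; polyhedral combinatorics; separation; Boolean quadric polytope

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n\ge 3$ nodes, with a weight $w_e$ on each edge. The *clique partitioning problem* (CPP) asks for a partition of $V$ that maximises the total weight of the edges inside the parts. With $x_e=1$ indicating that $e$ lies inside a part, it reads

$$\max\big\{w^Tx:\ x_{uv}+x_{vt}-x_{ut}\le 1\ \ (u,v,t\in V \text{ distinct}),\ \ x\in\{0,1\}^E\big\}.$$

We write $P_n$ for the convex hull of the feasible solutions.

To use a family of facets of $P_n$, one must be able to cut off the points that violate it. Letchford & Sørensen [16] obtained new facets by replacing the nodes of odd wheels and 2-chorded cycles with node sets. In their wheel inequalities, the sets on the rim can grow without any change in the right-hand side, so they cannot be enumerated. The same difficulty arises for the 2-partition inequalities, which have been separated heuristically since 1989 [12, 22].

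We show that the sets do not have to be found. Our algorithm takes a point $x$, an integer $k\ge 1$ and a tolerance $\varepsilon$. It either returns an inequality that is valid for $P_n$ and violated by $x$, or certifies that $x$ satisfies each of the following to within $\varepsilon$:

- **(F1)** every valid inequality $a^Tx\le a_0$ with $a$ and $a_0$ integral and $a_0\le k$;
- **(F2)** every generalised odd wheel inequality with at most $k$ hub nodes;
- **(F3)** every generalised 2-chorded odd cycle inequality whose sets have at most $k$ nodes each.

Up to a factor polynomial in the input length, the running time is

$$2^{\mathrm{poly}(k)\,\log^3(n/\varepsilon)}. \tag{1}$$

In the same time, one can compute an upper bound for the CPP that is at most $1+\varepsilon$ times the linear programming (LP) bound given by all of these inequalities together.

The main work concerns (F1) and (F2). Class (F1) requires no description of the facets involved, and (F2) allows arbitrarily large right-hand sides. As far as we know, no quasi-polynomial algorithm with this guarantee was available even for the 2-partition inequalities with right-hand side 1 and a small fixed $\varepsilon$. The result is theoretical, and the cuts returned need not belong to (F1)–(F3) or define facets.

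Section 2 recalls earlier work. Section 3 describes a recursive test for the Boolean quadric polytope, and Section 4 analyses the points that it accepts. Section 5 derives inequalities satisfied by those points, and Section 6 returns to the CPP.

We use $E(S)$ for the edges inside $S$, and $E(S:T)$ for the edges between disjoint sets $S$ and $T$. For a vector $x$ and an index set $F$, we put $x(F)=\sum_{i\in F}x_i$. The incidence vector of $A$ is $\chi^A$, and $t^+=\max\{t,0\}$.

## 2 Literature Review

Grötschel & Wakabayashi [13] introduced the *2-partition* inequalities

$$x(E(S:T))-x(E(S))-x(E(T))\le\min\{|S|,|T|\}, \tag{2}$$

along with the 2-chorded odd cycle inequalities. The odd wheel inequalities are due to Chopra & Rao [8]. Oosten *et al.* [18] classified the facets with right-hand side 1 or 2. See [14] for more recent facet results.

Letchford & Sørensen [16] proved that the following two families are valid, and gave sufficient conditions for them to define facets. In both, the sets are disjoint and non-empty, and indices are read modulo $c$. For odd $c\ge3$, the *generalised odd wheel* (GOW) inequality with *hub* $H$ is

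$$\sum_{j=1}^c\Big[x(E(H:S_j))-x(E(S_j))-x(E(S_j:S_{j+1}))\Big]-\Big\lfloor\frac c2\Big\rfloor x(E(H))\le|H|\Big\lfloor\frac c2\Big\rfloor. \tag{3}$$

The case $|H|=1$ gives the odd clique wheel inequalities of Sørensen [21]. For $c\ge5$ and $\sum_j|S_j|$ odd, the *generalised 2-chorded odd cycle* (G2COC) inequality is

$$\sum_{j=1}^c\Big[x(E(S_j:S_{j+1}))-x(E(S_j))-x(E(S_j:S_{j+2}))\Big]\le\Big\lfloor\frac12\sum_{j=1}^c|S_j|\Big\rfloor. \tag{4}$$

When all sets are singletons, both families lie in classes that can be separated in polynomial time [6, 9, 17]. With larger sets, exact separation is NP-hard already for (2) with $|S|=1$. Indeed, take a graph and an integer $t\ge2$, add a node adjacent to all others, and give the edges value $1/t$ and the non-edges value 0. Such an inequality is then violated exactly when the graph has a stable set of size $t+1$.

For the stable set problem, the corresponding obstacle is overcome by a semidefinite relaxation that implies all clique inequalities [11]. The standard hierarchies do not do the same here. If $|S|=1$ and the only non-trivial part contains $S$ and $z$ nodes of $T$, the slack of (2) is $(z-1)(z-2)/2$. Lee *et al.* [15] showed that this function has sum-of-squares degree $\Omega(\sqrt{|T|})$. There are positive results for weights $\pm1$, where the set partitioning relaxation of the disagreement objective can be approximated efficiently [5, 10]. Our results place no restriction on the weights.

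We borrow several ideas. The closest precedent is the clique versus stable set protocol of Yannakakis [23], which repeatedly narrows down the location of an intersection by means of neighbourhoods in a graph. Our graph is computed from the current point, and we narrow down by multiplicative weights (see [1]). Measuring the effect of conditioning by entropy comes from correlation rounding [3, 20]. The cuts themselves are disjunctive cuts in the sense of Balas [2].

Finally, we need the following standard form of the ellipsoid method. It follows from Theorem 6.4.1 of [11], applied to the polytope defined by the given system and the inequalities returned during the run. See [7] for an early use of this kind.

**Theorem 1.** *Let $P$ be a polytope given by a rational linear system. Suppose that an oracle, given a rational point of $P$, either accepts it or returns a violated inequality of encoding length at most $L$. Then, in oracle time polynomial in $L$ and the length of the system, one can find either an accepted point, or a list of returned inequalities that has no solution in $P$.*

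## 3 A Recursive Test

Let $I=\{1,\dots,N\}$ with $N\ge2$, and let $D=1+N+\binom N2$. We consider vectors $p\in\mathbb R^D$ with entries $p_0$, $p_u$ and $p_{uv}=p_{vu}$, for distinct $u,v\in I$. For $y\in\{0,1\}^I$, let $\hat y$ be the vector with entries $1$, $y_u$ and $y_uy_v$. The convex hull of these vectors is the *Boolean quadric polytope* [19].

We identify a multilinear quadratic $g$ with its coefficient vector, so that $g(y)=\langle g,\hat y\rangle$. It is *valid* if $g(y)\ge0$ on $\{0,1\}^I$. A *cut for $p$* is a valid $g$ with $\langle g,p\rangle<0$.

Let $C_N$ be the cone defined by

$$0\le p_{uv}\le p_u,\qquad p_u+p_v-p_{uv}\le p_0\qquad(u\ne v),$$

and let $M_N=\{p\in C_N:p_0=1\}$. Every entry of a vector $p\in C_N$ lies between 0 and $p_0$.

The test has two parameters $\eta,\delta\le1/10$, both reciprocals of positive integers. Put

$$\xi=\frac{\eta^2}{8},\qquad\tau=\frac{\eta^3}{96},\qquad\lambda=\frac{\tau^2}{4(1+\ln N)}.$$

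Choose positive integers $R$ and $1/\gamma$, each within a constant factor of the smallest possible value, such that

$$R\ge2+\frac1\lambda\ln\frac{4N^2}{\eta\delta},\qquad\rho:=2D^2\gamma\le\frac{\lambda\eta\delta}{8N(N+R)}. \tag{5}$$

We first arrange that encoding lengths do not grow during the recursion. Call a cut *short* if its coefficients are multiples of $\gamma$ in $[-1,1]$. Let $U$ be the sum of the $D$ vectors $\hat y$ in which $y$ has at most two ones. Given $p\in M_N$, round each entry down to a multiple of $\gamma$ to obtain $p^-$, and put

$$\bar p=\frac{p^-+2D\gamma U}{1+\rho}.$$

**Lemma 1.** *The point $\bar p$ lies in $M_N$, has positive entries, and satisfies $\|\bar p-p\|_\infty\le\rho$. A cut for $\bar p$ can be converted in polynomial time into a short cut for $p$.*

*Proof.* The entries of $U$ lie in $[1,D]$, and $U_0=D$. So $\bar p$ is positive, $\bar p_0=1$, and the entries of $(1+\rho)\bar p-p$ lie in $[0,\rho]$. The distance bound follows.

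Let $g$ be valid, with $\|g\|_\infty=1$. Each coefficient of $g$ is a signed sum of values of $g$ at distinct points with at most two ones. These values are non-negative, so $\langle g,U\rangle\ge1$. Hence

$$(1+\rho)\langle g,\bar p\rangle\ge\langle g,p\rangle+D\gamma.$$

Applying this to the inequalities that define $C_N$ gives $\bar p\in M_N$. If $g$ is a cut for $\bar p$, it gives $\langle g,p\rangle<-D\gamma$. Rounding the coefficients of $g$ up to multiples of $\gamma$ preserves validity and adds at most $D\gamma$ to $\langle g,p\rangle$. □

A *disjunction* is a finite list of quadratics $f_j$ such that every $y\in\{0,1\}^I$ satisfies $f_j(y)\ge0$ for some $j$.

**Lemma 2.** *Suppose we are given a disjunction and, for each term $j$, an oracle that either accepts a point of $M_N$ or returns a short cut for it. In oracle time polynomial in $\log(1/\gamma)$ and the lengths of $\bar p$ and the disjunction, one can find either a cut for $\bar p$, or vectors $q^j$ with*

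$$\bar p=\sum_jq^j,\qquad q^j\in C_N,\qquad\langle f_j,q^j\rangle\ge0, \tag{6}$$

*such that oracle $j$ accepts $q^j/q^j_0$ whenever $q^j\ne0$.*

*Proof.* Apply Theorem 1 to the polytope (6). A cut $g$ from oracle $j$ supplies the inequality $\langle g,q^j\rangle\ge0$.

Suppose the system becomes infeasible. Let $C^j$ be the subcone of $C_N$ defined by $f_j$ and the cuts from oracle $j$. Then $\bar p\notin\sum_jC^j$. By Farkas' lemma, solving one LP gives a vector $g$ that is non-negative on every $C^j$ and negative at $\bar p$. Each $\hat y$ lies in some $C^j$, so $g$ is valid. □

We call this operation *splitting* $\bar p$.

The test also carries a vector of *scores* $b\in\mathbb Z_+^I$. This defines a probability vector $\nu=\nu(b)$, with $\nu_u$ proportional to $(1+\tau)^{b_u}$. One should think of $\nu$ as a guess at the support of an unknown violated inequality.

Let $\Gamma$ be the graph on $I$ in which distinct $u$ and $v$ are adjacent when

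$$\bar p_{uv}\le(1-\eta)\,\bar p_u\bar p_v.$$

Write $\Gamma(u)$ for the neighbourhood of $u$. For a probability vector $\sigma$, let $d(\sigma)=\sum_u\sigma_u\,\sigma(\Gamma(u))$. Let $\mathcal A$ consist of the sets

$$\Gamma(v)\quad\text{and}\quad\{u:\nu(\Gamma(u))\ge\nu(\Gamma(v))\}\qquad(v\in I),$$

together with their complements. Thus $|\mathcal A|\le4N$.

**Lemma 3.** *If a probability vector $\sigma$ satisfies $\sigma(A)\le\nu(A)+\xi$ for all $A\in\mathcal A$, then $|d(\sigma)-d(\nu)|\le2\xi$.*

*Proof.* Taking complements gives $|\sigma(A)-\nu(A)|\le\xi$ on $\mathcal A$. So $d(\sigma)$ is within $\xi$ of

$$\sum_u\sigma_u\,\nu(\Gamma(u))=\int_0^1\sigma\big(\{u:\nu(\Gamma(u))\ge t\}\big)\,dt.$$

Replacing $\sigma$ by $\nu$ in the integral changes it by at most $\xi$ and gives $d(\nu)$. □

Now put $\omega_u=\nu_u/\bar p_u$, and define

$$f_A(y)=\sum_u\omega_u\big(\chi^A_u-\nu(A)-\xi\big)y_u\qquad(A\in\mathcal A),$$

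$$f_*(y)=\sum_u\sum_{v\in\Gamma(u)}\omega_u\omega_vy_uy_v-\big(d(\nu)-2\xi\big)^+\Big(2\sum_u\omega_uy_u-1\Big).$$

These form a disjunction. To see this, suppose that $f_A(y)<0$ for all $A$. Then $z=\sum_u\omega_uy_u$ is positive, and Lemma 3 applies to $\sigma_u=\omega_uy_u/z$. The double sum in $f_*$ equals $z^2d(\sigma)$. Since $d(\sigma)\ge(d(\nu)-2\xi)^+$ and $z^2\ge2z-1$, we get $f_*(y)\ge0$.

**Procedure TEST$(r,p,b)$.** The input is a level $r\ge0$, a rational point $p\in M_N$ and a score vector $b$. If $r=0$, accept. Otherwise compute $\bar p$, $\nu$, $\Gamma$ and $\mathcal A$, and do the following.

1. Call TEST$(r-1,\bar p,0)$, and call TEST$(r-1,\bar p,b+\chi^A)$ for each $A\in\mathcal A$.
2. For each $u\in I$, split $\bar p$ along the disjunction $(-y_u,\ y_u-1)$. Use TEST$(r-1,\cdot,b)$ as the oracle for both terms.
3. Split $\bar p$ along $f_*$ and the $f_A$. Use TEST$(r-1,\cdot,b)$ for $f_*$, and TEST$(r-1,\cdot,b+\chi^A)$ for $f_A$. Denote the resulting vectors by $q^*$ and $q^A$.
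4. Compute
$$\psi_u=\sum_{A\in\mathcal A}\frac{q^A_u}{\bar p_u}\big(\chi^A_u-\nu(A)\big)\in[-1,1].$$
For each set $B=\{u:\psi_u\le\psi_v\}$ with $v\in I$, call TEST$(r-1,\bar p,b+\chi^B)$.

As soon as a step produces a cut for $\bar p$, convert it into a short cut for $p$ and return it. If no step does, accept.

Consider a run that starts at level $r\ge1$ with $b=0$. All scores stay at most $r$. Each call uses its input point only to compute $\bar p$, and it receives only short cuts. So a single polynomial in $N$, $r$ and $\log(1/(\eta\delta))$ bounds the work and the number of subcalls in every call, at every level. After the initial rounding, the run takes time

$$\big(Nr\log(1/(\eta\delta))\big)^{O(r)}. \tag{7}$$

## 4 The Structure of Accepted Points

Let $Z_r$ be the set of points $p$ such that TEST$(r',p,b)$ accepts for some $r'\ge r$ and some $b$. For $p\in M_N$ and $T\subseteq I$, define

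$$\Delta(p,T)=\sum_{u\in T}p_u^2+\sum_{u\in T}\ \sum_{v\in T\setminus\{u\}}(p_up_v-p_{uv})^+.$$

We say that $p$ is *pinned* on $T$ if $p_u=1$ for some $u\in T$. We say that it is *diffuse* on $T$ if

$$\Delta(p,T)\le3\eta\,\big(1+p(T)^2\big).$$

Informally, a diffuse point has no dominant variable in $T$ and little negative correlation there. Since $\Delta(p,T)\le p(T)^2$, a point that is not diffuse has $p(T)\ge\eta$.

The next theorem holds for all $2^N$ sets $T$, although the test is not told any of them.

**Theorem 2.** *Let $p\in Z_{r+R}$ and $T\subseteq I$. Then there is a convex combination $p'$ of points of $Z_r$, each pinned or diffuse on $T$, such that $\|p-p'\|_\infty\le\delta$.*

For the proof, fix $T$ and define the potential

$$\Phi(q,b)=\sum_{u\in T}q_u\Big(1+\ln\frac1{\nu_u(b)}\Big)\qquad(q\in C_N).$$

It is linear in $q$ and at least $q(T)$. Adding $\chi^A$ to $b$ multiplies $\nu_u$ by $(1+\tau\chi^A_u)/(1+\tau\nu(A))$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, every $A\subseteq I$ satisfies

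$$\Phi(q,b+\chi^A)\le\Phi(q,b)-\tau\sum_{u\in T}q_u\big(\chi^A_u-\nu(A)\big)+\frac{\tau^2}2\,q(T). \tag{8}$$

**Lemma 4.** *Suppose that TEST$(r,p,b)$ accepts, that $r\ge1$, and that $\bar p$ is not diffuse on $T$. Then there are a convex combination $\bar p=\sum_j\pi_jp^j$ and score vectors $b^j\le b+\chi^I$ such that each TEST$(r-1,p^j,b^j)$ accepts and*

$$\sum_{j:\ p^j\text{ not pinned on }T}\pi_j\,\Phi(p^j,b^j)\le(1-\lambda)\,\Phi(\bar p,b). \tag{9}$$

*Proof.* Let $\mu=\bar p(T)$. Put $\sigma_u=\bar p_u/\mu$ for $u\in T$, and $\sigma_u=0$ otherwise.

If $\Phi(\bar p,b)>2(1+\ln N)\mu$, take the single pair $(\bar p,0)$ from Step 1. Its potential is $(1+\ln N)\mu$, so (9) holds. Otherwise, by the choice of $\lambda$, it suffices to make the left-hand side of (9) at most $\Phi(\bar p,b)-\tau^2\mu/2$. There are three cases.

*Case 1: $\sigma_u\ge\eta$ for some $u$.* Use the splitting for $u$ in Step 2. The first vector has $u$-entry 0, so the second has $u$-entry $\bar p_u$. After normalisation, the second is pinned on $T$. Omitting it reduces the potential by at least $\bar p_u\ge\eta\mu$, which is enough.

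*Case 2: $\sigma(A)\ge\nu(A)+\tau$ for some set $A$ used in Step 1 or Step 4.* Take the single pair $(\bar p,b+\chi^A)$ and apply (8).

*Case 3: neither of these holds.* We use the splitting from Step 3. Non-adjacent pairs satisfy $(\bar p_u\bar p_v-\bar p_{uv})^+\le\eta\,\bar p_u\bar p_v$, so

$$3\eta<\frac{\Delta(\bar p,T)}{\mu^2}\le\max_u\sigma_u+\eta+d(\sigma).$$

Thus $d(\sigma)>\eta$. As $\tau\le\xi$, Lemma 3 gives $d(\nu)\ge\eta-2\xi\ge\eta/2\ge2\xi$.

Let $\theta=\sum_A\sum_u\omega_uq^A_u$. Since $\sum_u\omega_u\bar p_u=1$, we have $\sum_u\omega_uq^*_u=1-\theta$. The definition of $\Gamma$, together with $q^*\le\bar p$ and $\langle f_*,q^*\rangle\ge0$, gives

$$(1-\eta)\,d(\nu)\ \ge\ \sum_u\sum_{v\in\Gamma(u)}\omega_u\omega_vq^*_{uv}\ \ge\ \big(d(\nu)-2\xi\big)(1-2\theta)\ \ge\ d(\nu)-2\xi-2\theta\,d(\nu).$$

Hence $\theta\ge\eta/2-\xi/d(\nu)\ge\eta/4$. Adding the inequalities $\langle f_A,q^A\rangle\ge0$, we obtain

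$$\sum_u\nu_u\psi_u\ge\xi\theta\ge3\tau.$$

This bound transfers from $\nu$ to $\sigma$. Let $B_t=\{u:\psi_u\le t\}$. Each non-empty $B_t$ is used in Step 4, and Case 2 does not hold, so

$$\sum_u(\nu_u-\sigma_u)\psi_u=\int_{-1}^1\big(\sigma(B_t)-\nu(B_t)\big)\,dt\le2\tau.$$

Therefore $\sum_u\sigma_u\psi_u\ge\tau$. Applying (8) to each $q^A$ yields

$$\Phi(q^*,b)+\sum_A\Phi(q^A,b+\chi^A)\le\Phi(\bar p,b)-\tau\mu\sum_u\sigma_u\psi_u+\frac{\tau^2\mu}2\le\Phi(\bar p,b)-\frac{\tau^2\mu}2.$$

Normalising the non-zero vectors gives the required combination. □

*Proof of Theorem 2.* We define a random walk of at most $R$ moves. It starts from a pair $(p,b)$ that is accepted at level at least $r+R$, and its first move goes to $(\bar p,0)$. Each later move, from the current pair $(q,b)$, is as follows.

- If $\bar q$ is diffuse on $T$, go to $(\bar q,0)$ and stop.
- Otherwise, apply Lemma 4 and go to the $j$-th pair with probability $\pi_j$. Stop if the new point is pinned on $T$.

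Each move leads to a pair accepted one level lower, so all points visited lie in $Z_r$. Each move changes the expected point by at most $\rho$ in every entry. So the expected final point is within $R\rho\le\delta/2$ of $p$.

Let $\Phi_i$ be the potential after move $i$, or 0 if the walk has stopped. Then $\Phi_1\le N(1+\ln N)\le N^2$. After the first move, all scores are at most $R$, and so $1+\ln(1/\nu_u)\le N+R$. Replacing $q$ by $\bar q$ therefore raises the potential by at most

$$\zeta:=\rho N(N+R)\le\lambda\eta\delta/8.$$

Lemma 4 gives $\mathbb E\,\Phi_{i+1}\le(1-\lambda)(\mathbb E\,\Phi_i+\zeta)$. With (5), this implies

$$\mathbb E\,\Phi_{R-1}+\zeta\le N^2\exp\big(-\lambda(R-2)\big)+\zeta/\lambda+\zeta\le\eta\delta/2.$$

If the walk has not stopped after move $R$, then the rounded point in that move was not diffuse, and so $\Phi_{R-1}+\zeta\ge\eta$. By Markov's inequality, this has probability at most $\delta/2$.

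Let $p'$ be the expected final point, conditional on stopping. All points lie in $[0,1]^D$, so the conditioning changes each entry of the expectation by at most $\delta/2$. □

## 5 Inequalities Satisfied by Accepted Points

Let $K$ be a positive integer, and from now on take

$$\eta=\frac1{120K^3}.$$

Call a quadratic $g$ *admissible* if it is valid, its coefficients are integers, $g_0\le K$, and $g_{uv}\ge0$ for all $u\ne v$.

For $F\subseteq I$, let $g|_F$ be the result of substituting $y_u=1$ in $g$ for all $u\in F$. If $q\in M_N$ and $q_u=1$, then $q_{uv}=q_v$ for all $v\ne u$, and therefore

$$\langle g,q\rangle=\langle g|_{\{u\}},q\rangle. \tag{10}$$

**Theorem 3.** *If $g$ is admissible and $p\in Z_{KR}$, then $\langle g,p\rangle\ge-K^2D\delta$.*

*Proof.* We show by induction on $\kappa=0,\dots,K$ that $\langle g,p\rangle\ge-\kappa KD\delta$ whenever $g$ is admissible, $g_0\le\kappa$ and $p\in Z_{\kappa R}$. If $\kappa=0$, validity forces all coefficients to be non-negative. So we may assume that $g_0=\kappa\ge1$.

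Let $T=\{u:g_u<0\}$. Validity gives $-\kappa\le g_u\le-1$ for $u\in T$. Delete all terms that contain a variable outside $T$, and then replace each $g_{uv}$ by $\min\{g_{uv},\kappa\}$. Neither operation increases $\langle g,p\rangle$, and the first clearly preserves validity. For the second, take a minimiser of the new function with minimal support. It contains no pair whose coefficient was lowered, because dropping one member of such a pair would not increase the value. So the minimum is still non-negative.

Now $\|g\|_1\le KD$. By Theorem 2, it suffices to prove $\langle g,q\rangle\ge-(\kappa-1)KD\delta$ for each $q\in Z_{(\kappa-1)R}$ that is pinned or diffuse on $T$. If $q_u=1$ for some $u\in T$, this follows from (10) and induction, since $g|_{\{u\}}$ has constant term at most $\kappa-1$.

Suppose that $q$ is diffuse. We show that $\langle g,q\rangle\ge0$. Let $\mu=q(T)$, which we may assume to be positive, and let $\sigma_u=q_u/\mu$ for $u\in T$. With the convention $g_{uu}=\kappa$, put

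$$\ell_1=-\sum_{u\in T}g_u\sigma_u\in[1,\kappa],\qquad\ell_2=\sum_{u\in T}\sum_{v\in T}g_{uv}\sigma_u\sigma_v,\qquad\phi(t)=\kappa-\ell_1t+\frac{\ell_2}2t^2.$$

Since $0\le g_{uv}\le\kappa$, we have

$$\langle g,q\rangle\ge\phi(\mu)-\frac\kappa2\,\Delta(q,T)\ge\phi(\mu)-\frac{1+\mu^2}{80\kappa^2}. \tag{11}$$

For any sequence $u_1,\dots,u_m$ in $T$, we have

$$\kappa+\sum_ig_{u_i}+\sum_{i<j}g_{u_iu_j}\ge0.$$

Indeed, for distinct entries this is validity, and deleting a repeated entry cannot increase the left-hand side. (This is the replacement of a node by a set, as in the passage from odd wheels to odd clique wheels.) Drawing the $u_i$ independently from $\sigma$ gives

$$\phi(m)\ge m\ell_2/2\qquad(m=0,1,2,\dots).$$

The choice $m=2\kappa$ yields $\ell_2\ge\ell_1/(2\kappa)\ge1/(2\kappa)$. Moreover, between consecutive integers, $\phi$ lies at most $\ell_2/8$ below its chord. So $\phi(\mu)\ge(\mu/2-1/8)\ell_2$. We now distinguish three ranges.

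- If $\mu\le1/2$, then $\phi(\mu)\ge\kappa-\ell_1\mu\ge\kappa/2$.
- If $1/2\le\mu\le8\kappa$, then $\phi(\mu)\ge\mu\ell_2/4\ge\mu/(8\kappa)$, while $1+\mu^2\le10\kappa\mu$.
- If $\mu\ge8\kappa$, then $\ell_1\mu\le\ell_2\mu^2/4$, and so $\phi(\mu)\ge\kappa+\mu^2/(8\kappa)$.

In each range, the right-hand side of (11) is non-negative. □

Theorem 3 covers the clique inequalities of Padberg [19] with right-hand side at most $K$. For $K=1$ it also covers the quadratics $(1-y(T))^2$. Braun *et al.* [4] showed that any polyhedral relaxation satisfying all of these up to a constant error has extension complexity $2^{\Omega(N)}$. The test escapes this bound because its disjunctions depend on the point being tested.

We now turn to wheels, whose constant terms are unbounded.

**Theorem 4.** *Let $K=4k^4$ and $1\le s\le k$, with $s$ and $k$ integers. Let $c\ge3$ be odd, let $S_1,\dots,S_c\subseteq I$ be disjoint and non-empty, and put $z_j=y(S_j)$. Let $g$ be the multilinear form of*

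$$\Big\lfloor\frac c2\Big\rfloor\binom{s+1}2+\sum_{j=1}^c\Big[\binom{z_j}2+z_jz_{j+1}-sz_j\Big]. \tag{12}$$

*Then $\langle g,p\rangle\ge-2K^2D^2\delta$ for all $p\in Z_{2KR}$.*

*Proof.* The function $g$ is valid. Indeed, $g(y)$ is the slack of a GOW inequality with $|H|=s$, when one part consists of $H$ and the support of $y$ and all other parts are singletons.

Let $t=s(s+1)+1\le3k^2$. If $c<2t$, then $g_0\le2k^4$ and Theorem 3 applies. So assume that $c>2t$. Define the valid quadratics

$$f_j=\tfrac12(z_j+z_{j+1}-s)(z_j+z_{j+1}-s-1).$$

Expanding them gives

$$2g=\sum_{j=1}^cf_j+\sum_{j=1}^cz_jz_{j+1}-\binom{s+1}2. \tag{13}$$

Let $W_j=S_{2j-1}\cup S_{2j}$ for $j=1,\dots,t$, and let $W$ be their union. Consider sets $F\subseteq W$ with $|F\cap W_j|\le s$ for all $j$. Such a set has at most $2s$ elements in any $S_j\cup S_{j+1}$. So each $f_j|_F$ has constant term at most $\binom{s+1}2$ and is admissible. Writing $\varepsilon_1=K^2D\delta$, Theorem 3 gives

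$$\langle f_j|_F,q\rangle\ge-\varepsilon_1\qquad(q\in Z_{KR}). \tag{14}$$

We prove by induction on $m=ts-|F|$ that

$$\langle g|_F,p\rangle\ge-c\varepsilon_1-m\|g\|_1\delta\qquad(p\in Z_{(K+m)R}). \tag{15}$$

First suppose that $|F\cap W_j|=s$ for some $j$. This includes the case $m=0$. After rotating the indices, $F$ has $i$ elements in $S_1$ and $s-i$ elements in $S_2$, for some $i$. Compare $g$ with

$$f_1+\frac is\,(f_3+f_5+\dots+f_{c-2})+\frac{s-i}s\,(f_4+f_6+\dots+f_{c-1})+(z_1-i)z_c+(z_2-s+i)z_3.$$

The two multilinear forms have the same constant and linear terms, and each quadratic coefficient is at least as large in $g$. After the substitution on $F$, the last two products have non-negative coefficients. The multipliers of the $f_j$ sum to $\lfloor c/2\rfloor$, so (15) follows from (14).

Now suppose that $s_j:=s-|F\cap W_j|\ge1$ for all $j$. Apply Theorem 2 with $T=W\setminus F$, noting that $\|g|_F\|_1\le\|g\|_1$. Pinned points are handled by (10) and induction. It remains to show that $\langle g|_F,q\rangle\ge-c\varepsilon_1$ when $q\in Z_{KR}$ is diffuse on $T$.

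Put $\mu_j=q(W_j\setminus F)$ and $\Sigma=\sum_{j=1}^t(\mu_j-s_j)^2$. By the Cauchy–Schwarz inequality, $q(T)^2\le2t^2s^2+2t\Sigma$. Since $3\eta\le1/(3t^2s^2)$, it follows that $\Delta(q,T)\le1+\Sigma$. Hence

$$\sum_{j=1}^t\langle f_{2j-1}|_F,q\rangle\ \ge\ \sum_{j=1}^t\Big[\binom{s_j+1}2-s_j\mu_j+\frac{\mu_j^2}2\Big]-\frac{\Delta(q,T)}2\ \ge\ \frac{t+\Sigma}2-\frac{1+\Sigma}2=\binom{s+1}2.$$

These $t$ terms thus cancel the constant in (13). The other $f_j|_F$ satisfy (14), and the products $z_jz_{j+1}$ have non-negative coefficients. This proves (15).

Finally, take $F=\emptyset$, and use $c\le D$, $ts\le3k^3\le K$ and $\|g\|_1\le3k^2D$. □

## 6 Separation for the Clique Partitioning Polytope

We first deal with (F3). This needs only the familiar device of passing from cycles to closed walks, as in [17].

**Lemma 5.** *A class of valid inequalities containing (F3) can be separated exactly with $n^{O(k)}$ arithmetic operations.*

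*Proof.* Put $x_{uu}=1$ and $X(S,T)=\sum_{u\in S}\sum_{v\in T}x_{uv}$. Then (4) is equivalent to

$$\sum_{j=1}^c\big[X(S_j,S_j)-2X(S_j,S_{j+1})+2X(S_j,S_{j+2})\big]\ge1.$$

This remains valid when the sets overlap. To see why, make a separate copy of a node for each set that contains it, put the copies in the part of the original, and apply (4) to the copies.

For each $c$ with $5\le c\le n$, and each choice of $S_1$ and $S_2$, we minimise the left-hand side over non-empty sets of size at most $k$ by dynamic programming. A state records the position, the last two sets, and the parity of the total size. □

**Theorem 5.** *There is a deterministic algorithm that takes an integer $k\ge1$, a rational $\varepsilon\in(0,1]$ and a rational $x\in[0,1]^E$, and either*

- *returns an inequality that is valid for $P_n$ and violated by $x$, or*
- *correctly reports that $x$ violates no inequality in (F1)–(F3) by more than $\varepsilon$.*

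*Its running time is (1) times a polynomial in the input length.*

*Proof.* By Lemma 5, we need only consider (F1) and (F2). We use the test with $I=E$, so that there is one variable $y_e$ per edge and $N=\binom n2$. Take $K=4k^4$ and $1/\delta=\lceil2kK^2D^2/\varepsilon\rceil$.

Let $H\subseteq V$ with $1\le|H|\le2k$, and let $\Pi=\{H_1,\dots,H_m\}$ be a partition of $H$. Choose a node $h_i$ in each block $H_i$. Every CPP solution $y$ that induces $\Pi$ on $H$ satisfies the following, for all distinct $u,v\in V\setminus H$:

$$\begin{aligned}
y_e&=1&&(e\in E(H_i)),\\
y_e&=0&&(e\in E(H_i:H_j),\ i\ne j),\\
y_{hu}&=y_{h_iu}&&(h\in H_i),\\
y_{h_iu}\,y_{h_ju}&=0&&(i\ne j),\\
y_{uv}&\ge\textstyle\sum_iy_{h_iu}\,y_{h_iv}.
\end{aligned}$$

These are homogeneous linear constraints on $\hat y$. Let $C_\Pi$ be the subcone of $C_N$ that they define.

For each $H$, apply Theorem 1 to the following system, in which $\Pi$ ranges over the partitions of $H$:

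$$q^\Pi\in C_\Pi,\qquad\sum_\Pi q^\Pi_0=1,\qquad\sum_\Pi q^\Pi_e=x_e\quad(e\in E). \tag{16}$$

The oracle calls TEST$(2KR,q^\Pi/q^\Pi_0,0)$ for each non-zero $q^\Pi$, and accepts if all of these calls do.

If the system becomes infeasible, we argue as in Lemma 2. Farkas' lemma gives $(a,a_0)$ with $a^Tx>a_0$, such that $\sum_ea_eq_e\le a_0q_0$ holds on every cone $C_\Pi$ once its cuts are added. For each CPP solution $y$, one of these cones contains $\hat y$. So the inequality is valid for $P_n$, and we return it.

We have $2KR\le\mathrm{poly}(k)\log^2(n/\varepsilon)$, and there are $(kn)^{O(k)}$ pairs $(H,\Pi)$. The time bound therefore follows from (7).

Now suppose that an accepted solution of (16) is found for every $H$. Let $a^Tx\le a_0$ belong to (F1) or (F2). We may assume that $a$ has a positive entry, since otherwise $x\ge0$ satisfies the inequality.

Choose a set $H$ of at most $2k$ nodes that meets every edge with a positive coefficient. For (F2), take the hub. For (F1), take the end-nodes of a maximal matching of such edges. A matching is a CPP solution, so this one has at most $k$ edges.

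For each partition $\Pi$ of $H$, define

$$g^\Pi(y)=a_0-\sum_i\Big[a(E(H_i))+\sum_{u\notin H}a(E(\{u\}:H_i))\,y_{h_iu}+\sum_{\{u,v\}\in E(V\setminus H)}a_{uv}\,y_{h_iu}\,y_{h_iv}\Big].$$

Since $a$ is non-positive on $E(V\setminus H)$, every $q\in C_\Pi$ satisfies

$$a_0q_0-\sum_ea_eq_e\ge\langle g^\Pi,q\rangle.$$

In view of (16), it suffices to prove that

$$\langle g^\Pi,q\rangle\ge-\varepsilon\qquad(q\in C_\Pi\cap Z_{2KR}). \tag{17}$$

For (F2), the function $g^\Pi$ is a sum of at most $k$ functions of the form (12), one for each block, with $s=|H_i|$ and $z_j=\sum_{u\in S_j}y_{h_iu}$. So (17) follows from Theorem 4.

For (F1), we turn $g^\Pi$ into an admissible quadratic. Given any $y\in\{0,1\}^E$, put $Y_i=\{u\notin H:y_{h_iu}=1\}$. If the $Y_i$ are disjoint, then $g^\Pi(y)$ is the slack of the CPP solution whose parts are the sets $H_i\cup Y_i$ and singletons. So it is non-negative. Hence

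$$g=g^\Pi+\Lambda\sum_{u\notin H}\sum_{i<j}y_{h_iu}\,y_{h_ju}$$

is valid for a sufficiently large integer $\Lambda$. The added terms vanish on $C_\Pi$. The coefficients of $g$ are integers, and its quadratic coefficients are non-negative.

It remains to control the constant term, which is large if $a$ is very negative inside a block. Let $s=|H_i|$ and $h\in H_i$. Form one part from $h$ and a random subset of $Y_i$, keeping each node independently with probability $1/s$, and leave all other nodes as singletons. Taking expectations in the valid inequality gives

$$\frac1s\,a(E(\{h\}:Y_i))+\frac1{s^2}\,a(E(Y_i))\le k.$$

Summing over $h\in H_i$ and multiplying by $s$, we get $a(E(H_i:Y_i))+a(E(Y_i))\le ks^2$. It follows that $g(y)-g_0\ge-k|H|^2\ge-K$ for all $y$. We may therefore lower $g_0$ to $\min\{g_0,K\}$ without losing validity. The result is admissible, and Theorem 3 gives (17). □

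Let $Q_{n,k}$ be the polytope defined by (F1)–(F3). Let $\mathrm{OPT}$ and $\mathrm{LP}_k$ be the maxima of $w^Tx$ over $P_n$ and $Q_{n,k}$, respectively.

**Theorem 6.** *Given integer weights $w$, an integer $k\ge1$ and a rational $\varepsilon\in(0,1]$, one can compute, within the time bound of Theorem 5, an integer $\beta$ such that*

$$\mathrm{OPT}\le\beta\le(1+\varepsilon)\,\mathrm{LP}_k.$$

*In particular, for fixed $k$ and polynomially bounded integer weights, the optimal value can be computed in quasi-polynomial time on all instances with $\mathrm{LP}_k=\mathrm{OPT}$.*

*Proof.* For an integer $\beta$, treat $x\in[0,1]^E$ as a variable, and combine the systems (16) for all $H$ with the constraint $w^Tx\ge\beta$. Apply Theorem 1, using the oracle above together with Lemma 5.

Every CPP solution of value at least $\beta$ extends to a solution of this system that satisfies all returned inequalities. So infeasibility implies $\mathrm{OPT}<\beta$.

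If a point is accepted, then its component $x$ violates no member of (F1)–(F3) by more than $\varepsilon$. Each member has either a right-hand side of at least 1, or right-hand side 0 and no positive coefficient. Hence $x/(1+\varepsilon)\in Q_{n,k}$, and so $\beta\le(1+\varepsilon)\mathrm{LP}_k$.

The value 0 leads to acceptance, and $\|w\|_1+1$ leads to infeasibility. Bisection therefore finds a $\beta$ that leads to acceptance while $\beta+1$ does not. This $\beta$ is as required. For the last statement, take $\varepsilon=1/(\|w\|_1+1)$, so that $\beta<\mathrm{LP}_k+1$. □

The bound (1) remains quasi-polynomial when $k$ is polylogarithmic in $n$ and $1/\varepsilon$ is polynomial. Already $k=1$ covers every odd clique wheel inequality. On the other hand, our results give no useful time bound for 2-partition inequalities with both sides large, for GOW inequalities with large hubs, or for G2COC inequalities with large sets. We also leave the following open.

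**Question.** *For fixed $k$ and $\varepsilon$, can the guarantee of Theorem 5 be achieved in polynomial time?*
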